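\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{charter}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Imag}{Im}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathsf R}
\newcommand{\Cs}{\mathsf C}
\newcommand{\Ks}{\mathsf K}
\newcommand{\as}{\mathsf a}
\newcommand{\vs}{\mathsf v}
\newcommand{\us}{\mathsf u}
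\newcommand{\rs}{\mathsf r}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Fc}{\mathcal F}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tg}{T_{\mathrm{gr}}}
\newcommand{\Tp}{T_{\mathrm{par}}}
\newcommand{\Tc}{T_{\mathrm{cyc}}}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\scalarp}[1]{\langle#1\rangle}
\providecommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{{\sffamily Phase Transitions of Sinkhorn-Type Algorithms\\ for Regularized Multimarginal Optimal Transport}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
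In this work we determine when greedy control speeds up entropic optimal transport with $m$ marginals and a cost made of local interactions. For every value of the regularization parameter, batch Greenkhorn halves the error in a number of cycles that does not depend on $m$. Cyclic Sinkhorn, instead, has a phase transition. For pairwise costs on graphs of maximum degree $\Delta$, with edge kernels of Birkhoff coefficient at most $\theta$, its worst-case number of cycles is bounded if $(\Delta-1)\theta<1$ and is of order $m^2$ if $(\Delta-1)\theta>1$. On trees the transition occurs at $(\Delta-1)\theta^2=1$, and we find the exact order below, at and above this point. These results follow from upper and lower bounds, valid for every cost, in terms of the spectral independence constant of the Gibbs kernel. The first threshold is also computational: below it the optimal value can be approximated in polynomial time on graphs of any treewidth, while above it this is impossible unless $\mathsf{NP}=\mathsf{RP}$.
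\end{abstract}

\section{Introduction}

Multimarginal optimal transport (MOT) looks for the cheapest coupling of $m$ given probability distributions. It is used to compute barycenters, to model incompressible flows and to infer the evolution of a population from snapshots, see \cite{PC2019,BCCNP2015,HRCK2021}. In these applications $m$ may be large, and the cost is a sum of terms each of which involves few marginals, typically the two ends of an edge in a graph. One usually solves the entropy-regularized problem (RMOT) by rescaling the Gibbs kernel so as to fit one marginal, or part of one, at a time. The marginals can be visited cyclically, as in the Sinkhorn algorithm, or greedily, as in the Greenkhorn algorithm.

We ask how the number of passes over the marginals grows with $m$ for such costs, and whether the answer depends on the way the marginals are visited. The iterates are Markov random fields at temperature equal to the regularization parameter, and at low temperature distant marginals can be strongly correlated. It turns out that these correlations slow down the cyclic algorithm, starting from a threshold that can be computed exactly, and that they do no harm to the greedy one.

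\paragraph{Related work.} Cyclic multimarginal Sinkhorn was proposed in \cite{BCCNP2015}, and Carlier \cite{Car2022} proved its linear convergence. Greedy versions were introduced in \cite{AWR2017} for $m=2$ and in \cite{LHCJ2019} for general $m$. Our starting point is the paper of Kostic, Salzo and Pontil \cite{KSP2021}, which unifies them in the batch Greenkhorn algorithm. It gives explicit linear rates when $m=2$ or the batch is full, and argues in favor of greedy control by comparing its upper bound with that of \cite{Car2022}. Explicit rates in the other cases, structured costs and parallel computation are left there for future work. For a sum of $m$ terms of size one, the explicit bounds of \cite{Car2022,KSP2021} allow a number of cycles exponential in $m^2$. Eckstein and Lakhal \cite{EL2025} relate the rate of cyclic projections to the angles between the constraint spaces. Algorithms for general cost tensors are studied in \cite{LHCJ2019,Aug2026}. For graph-structured costs, complexity bounds polynomial in $m$ and in the inverse accuracy are known when the treewidth is bounded \cite{AB2023,FHKC2022}, while unregularized MOT with general pairwise costs is NP-hard \cite{AB2021}.

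For quadratic functions, upper bounds for cyclic coordinate descent in terms of the extreme eigenvalues go back at least to Oswald \cite{Osw1994}. Sun and Ye \cite{SY2021} found a dense matrix on which the cyclic order loses a factor quadratic in the dimension. From the theory of spin systems we borrow the notion of spectral independence \cite{ALO2020,FGYZ2022} and the principle that covariance bounds under all external fields yield entropy inequalities \cite{AJKPV2022,CE2022}. Our two thresholds are known there as the uniqueness threshold \cite{Wei2006,SS2014} and the Kesten--Stigum threshold \cite{BKMP2005}. It is also known that the pressure of a lattice system is strongly convex at all temperatures \cite{DN1974}, and it has been observed that inverse Ising problems can stay well conditioned at criticality \cite{CM2012}. We know of no earlier result that locates a phase transition for a Sinkhorn-type algorithm as $m$ grows.

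\paragraph{Contribution.} In Sec.~\ref{sec:rmot} we describe RMOT with local interactions. In Sec.~\ref{sec:alg} we present greedy, parallel and cyclic algorithms, and we attach to the cost two numbers $\lambda_-\leq\lambda_+$, the extreme eigenvalues of the correlation operators of all scalings of the Gibbs kernel. Locality alone keeps $\lambda_-$ away from zero. In Sec.~\ref{sec:conv} we show that, for every cost with bounded local interactions, the three algorithms need order $1$, $\lambda_+$ and $\lambda_+^2$ cycles, respectively, the last up to a factor $\log^2m$. Our main result, Theorem~\ref{thm:phase}, gives the resulting thresholds on graphs of bounded degree and on trees, with matching upper and lower bounds. Finally, we show that the threshold for general graphs separates the tractable instances of RMOT from the hard ones. Along the way we obtain an explicit rate for batch Greenkhorn for every cost, every $m$ and all batch sizes.

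\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. Let $m\geq2$, $n_1,\dots,n_m\geq2$ and $\Jc=[n_1]\times\dots\times[n_m]$. The subscript $-k$ means that the $k$-th coordinate is omitted. For a tensor $\pi\in\R^\Jc$, $\M_k(\pi)\in\R^{n_k}$ is its $k$-th marginal. For $\vs=(\vs_1,\dots,\vs_m)$ with $\vs_k\in\R^{n_k}$, the tensors $\oplus\vs$ and $\otimes\vs$ have entries $\sum_k v_{k,j_k}$ and $\prod_k v_{k,j_k}$. The product $\odot$, quotients, powers, $\exp$ and $\log$ act entrywise, and $\osc$ is the maximum minus the minimum. A histogram is a vector with positive entries and sum one. For positive arrays, $\KL(p,q)=\sum_j(p_j\log(p_j/q_j)-p_j+q_j)$. If $\pi$ has mass one, $X=(X_1,\dots,X_m)$ is a random index with law $\pi$, and $f_k\in\R^{n_k}$ is identified with the random variable $f_k(X_k)$.

\section{Entropic RMOT with local interactions}\label{sec:rmot}

In this section we recall the regularized problem and define the parameters that measure the interactions in the cost.

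Given histograms $\as=(\as_1,\dots,\as_m)$, a cost $\Cs\in\R^\Jc$ and $\eta>0$, RMOT is the problem
\begin{equation}\label{eq:rmot}
\OPT=\min\big\{\scalarp{\Cs,\pi}+\eta\Ent(\pi)\ \big\vert\ \pi\geq0,\ \M_k(\pi)=\as_k\text{ for every }k\in[m]\big\},
\end{equation}
where $\Ent(\pi)=\sum_j\pi_j(\log\pi_j-1)$. Let $\xi=\exp(-\Cs/\eta)$ be the Gibbs kernel, and let
\begin{equation*}
\Sc=\{\xi\odot\exp(\oplus\vs)\mid\vs_k\in\R^{n_k}\},\qquad \Sc_1=\{\pi\in\Sc\mid\norm{\pi}_1=1\}
\end{equation*}
be the sets of its \emph{scalings} and of its normalized scalings. The solution $\pi^\star$ of \eqref{eq:rmot} is the only element of $\Sc$ with marginals $\as$, and it is the KL projection of every element of $\Sc$ onto the feasible set, see \cite{KSP2021}. Adding one-body terms $\oplus\vs$ to the cost changes neither $\Sc$ nor $\pi^\star$.

The \emph{projective diameter} of a positive matrix $\Ks$ is
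\begin{equation*}
\diam\Ks=\max_{i,i',j,j'}\log\frac{\Ks_{ij}\Ks_{i'j'}}{\Ks_{ij'}\Ks_{i'j}},
\end{equation*}
and $\tanh(\frac14\diam\Ks)$ is its \emph{Birkhoff coefficient}, which gives the classical rate of bi-marginal Sinkhorn \cite{FL1989}. For $k\neq l$, let $\omega_{kl}$ be the largest diameter of the $n_k\times n_l$ matrices obtained from $\xi$ by fixing all the other indexes. Let $\beta_k$ be the diameter of $\xi$ seen as a matrix indexed by $[n_k]\times\Jc_{-k}$. We set
\begin{equation}\label{eq:params}
\theta_{kl}=\tanh\frac{\omega_{kl}}4,\qquad
\kappa=\max_k\sum_{l\neq k}\theta_{kl},\qquad
\beta=\max_k\beta_k,\qquad
\gamma=\frac1{(1+\kappa)\cosh^2(\beta/4)}.
\end{equation}
By changing one index at a time we see that $\beta_k\leq\sum_{l\neq k}\omega_{kl}$. So $\beta$ and $\kappa$ only measure how strongly a single marginal interacts with the others, and they can stay bounded while $\norm{\Cs}_\infty$ grows with $m$. For example, the barycenter cost $\frac1m\sum_{k<l}\abs{x_k-x_l}^2$, on subsets of a Euclidean space with diameter at most $R$, has $\beta\leq2R^2/\eta$ and $\kappa\leq R^2/(2\eta)$.

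Our main examples are the pairwise costs
\begin{equation}\label{eq:pairwise}
\Cs_j=\sum_{k\in[m]}\Cs_k(j_k)+\sum_{\{k,l\}\in E}\Cs_{kl}(j_k,j_l),
\end{equation}
where $([m],E)$ is a simple graph. Here $\omega_{kl}$ is the diameter of the edge kernel $\xi_{kl}=\exp(-\Cs_{kl}/\eta)$ if $\{k,l\}\in E$, and is zero otherwise. For an integer $\Delta\geq3$ and $\theta\in\left]0,1\right[$, we denote by $\Gc_m(\Delta,\theta)$ the class of pairs $(\Cs,\eta)$ of this form, with arbitrary $n_1,\dots,n_m$, such that all degrees are at most $\Delta$ and all $\theta_{kl}$ are at most $\theta$. The subclass in which the graph is a forest is denoted by $\Fc_m(\Delta,\theta)$. On these classes
\begin{equation}\label{eq:classbounds}
\kappa\leq\Delta\theta\quad\text{and}\quad\beta\leq\Delta\omega,\qquad\text{where }\omega=4\artanh\theta.
\end{equation}

\section{Greedy, parallel and cyclic KL projections}\label{sec:alg}

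Let $\pi\in\Sc$, $k\in[m]$ and $L\subset[n_k]$. The KL projection $\pi^+$ of $\pi$ onto the constraint $\M_k(\cdot)_{\vert L}={\as_k}_{\vert L}$ is obtained by multiplying $\pi_j$ by $a_{k,j_k}/\M_k(\pi)_{j_k}$ whenever $j_k\in L$. It belongs to $\Sc$, and a direct computation gives the Pythagorean identity
\begin{equation}\label{eq:pyth}
\KL(\pi^\star,\pi)-\KL(\pi^\star,\pi^+)=\KL\big({\as_k}_{\vert L},\M_k(\pi)_{\vert L}\big).
\end{equation}
We compare three algorithms. As in \cite{KSP2021}, time is counted in \emph{cycles}, normalized so that a cycle updates about $\sum_kn_k$ dual variables.
\begin{itemize}
\item \emph{Batch Greenkhorn} \cite{KSP2021}, with batch sizes $1\leq\tau_k\leq n_k$, projects at each iteration onto a pair $(k,L)$ that maximizes \eqref{eq:pyth} subject to $\abs L\leq\tau_k$. A cycle consists of $b_\tau=\sum_k\lceil n_k/\tau_k\rceil$ iterations.
\item \emph{Parallel Sinkhorn}, with step $s\in\left]0,1\right]$, maps $\pi\in\Sc_1$ to the element of $\Sc_1$ proportional to $\pi\odot\bigotimes_k(\as_k/\M_k(\pi))^s$. A cycle is one iteration. The step $s=1/m$ gives generalized iterative scaling \cite{DR1972}.
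\item \emph{Cyclic Sinkhorn} \cite{BCCNP2015} projects onto the full marginals, $L=[n_k]$, in a fixed order. A cycle is one sweep of $m$ iterations.
\end{itemize}
Fix $(\Cs,\eta)$. The \emph{halving time} of an algorithm is the least number of cycles after which $\KL(\pi^\star,\cdot)$ is at most half of its initial value, for all histograms $\as$ and all starting points in $\Sc_1$. Let $\Tg$ be the halving time of batch Greenkhorn with the worst batch sizes, $\Tp$ that of parallel Sinkhorn with the best step, and $\Tc$ that of cyclic Sinkhorn with the worst order.

We will express these times through correlations. For $\pi\in\Sc_1$, let $\lambda_-(\pi)$ and $\lambda_+(\pi)$ be the minimum and the maximum of
\begin{equation}\label{eq:rayleigh}
\frac{\Var_\pi\big(\sum_kf_k(X_k)\big)}{\sum_k\Var_\pi\big(f_k(X_k)\big)}
\end{equation}
over $f_1,\dots,f_m$ not all constant, and set
\begin{equation*}
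\lambda_-=\inf_{\pi\in\Sc_1}\lambda_-(\pi),\qquad\lambda_+=\sup_{\pi\in\Sc_1}\lambda_+(\pi).
\end{equation*}
In the language of spin systems, $\lambda_+$ is the spectral independence constant of $\xi$ under arbitrary external fields. Let also $\rho_{kl}$ be the supremum of the correlation coefficient of $f(X_k)$ and $g(X_l)$, over nonconstant $f,g$ and $\pi\in\Sc_1$, and let $\Gamma$ be the spectral norm of the matrix $(\rho_{kl})_{k,l\in[m]}$. These numbers depend only on $\Cs/\eta$, and
\begin{equation}\label{eq:order}
\lambda_-\leq1\leq\lambda_+\leq\Gamma\leq m.
\end{equation}

The following two results are proved in Appendix~\ref{app:spec}. The first turns \eqref{eq:rayleigh} into a global inequality, with no assumption on the size of the potentials. Its right half is the entropic independence inequality of \cite{AJKPV2022,CE2022}. Greedy control only needs the left half.

\begin{proposition}\label{prop:entropy}
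For all $\pi,\pi'\in\Sc_1$,
\begin{equation}\label{eq:entropy}
\lambda_-\,\KL(\pi',\pi)\leq\sum_{k\in[m]}\KL\big(\M_k(\pi'),\M_k(\pi)\big)\leq\lambda_+\,\KL(\pi',\pi).
\end{equation}
The left inequality holds also for $\pi\in\Sc$ and $\pi'\in\Sc_1$.
\end{proposition}

\begin{proposition}\label{prop:bottom}
For every cost and every $\eta>0$, we have $\lambda_-\geq\gamma$.
\end{proposition}

\section{Convergence theory and phase transitions}\label{sec:conv}

We first give two results that hold for every cost, and then specialize them to graphs and trees. The proofs are in Appendices~\ref{app:conv} and~\ref{app:phase}.

\begin{theorem}\label{thm:greedy}
For all batch sizes and every $\pi^0\in\Sc$, the iterates of batch Greenkhorn satisfy
\begin{equation}\label{eq:greedy}
(\forall\,t\in\N)\quad\KL(\pi^\star,\pi^t)\leq\Big(1-\frac{\lambda_-}{b_\tau}\Big)^t\KL(\pi^\star,\pi^0)\leq\Big(1-\frac{\gamma}{b_\tau}\Big)^t\KL(\pi^\star,\pi^0).
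\end{equation}
In particular, $\Tg\leq1+(1+\kappa)\cosh^2(\beta/4)$.
\end{theorem}

\begin{theorem}\label{thm:top}
For every cost and every $\eta>0$, the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{top_i} $\displaystyle\frac{\lambda_+}{8\lambda_-}\leq\Tp\leq1+\frac{\lambda_+}{\lambda_-}$.
\item\label{top_ii} $\displaystyle\frac{\lambda_-}{120}\,\lambda_+^2\leq\Tc\leq2+\frac{e^{4\beta}}{\lambda_-}\min\big\{\Gamma,\lambda_+\log_2(2m)\big\}^2$. The upper bound remains valid if the order changes from sweep to sweep.
\item\label{top_iii} Fix any order, and let a cycle consist of a forward sweep followed by a backward sweep. Then the halving time is at least $\lambda_+/16$.
\end{enumerate}
\end{theorem}

Thus, when $\beta$ and $\kappa$ are bounded, the greedy algorithm is always fast, whereas the speed of the other two is decided by $\lambda_+$. The next theorem is our main result. In it, $\asymp$ means equality up to positive factors that depend only on $\Delta$ and $\theta$.

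\begin{theorem}\label{thm:phase}
Let $\Delta\geq3$, $\theta\in\left]0,1\right[$ and $d=\Delta-1$. Define $\chi_m$ by the following table, where $\alpha=\log(d\theta^2)/\log d$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc|ccc}
class&\multicolumn{2}{c|}{graphs $\Gc_m(\Delta,\theta)$}&\multicolumn{3}{c}{forests $\Fc_m(\Delta,\theta)$}\\ \hline
regime&$d\theta<1$&$d\theta>1$&$d\theta^2<1$&$d\theta^2=1$&$d\theta^2>1$\\ \hline
$\chi_m$&$1$&$m$&$1$&$\log^2m$&$m^\alpha$
\end{tabular}
\end{center}
Then, in each of the five cases, with the suprema taken over the class,
\begin{equation}\label{eq:phase}
\sup\Tg\asymp1,\qquad\sup\Tp\asymp\chi_m,\qquad\sup\Tc\asymp\chi_m^2.
\end{equation}
The lower bounds are attained with uniform marginals on two points.
\end{theorem}

So far we have counted projections. On a graph of large treewidth it is not clear that even one of them can be computed efficiently. By combining Theorem~\ref{thm:greedy} with results on approximate counting, whose link with entropy optimization is well known \cite{SV2014}, we find that this question has the same threshold.

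\begin{theorem}\label{thm:complexity}
Fix $\Delta\geq3$ and $\theta\in\left]0,1\right[$. Consider problem \eqref{eq:rmot} with $(\Cs,\eta)\in\Gc_m(\Delta,\theta)$ given in the form \eqref{eq:pairwise}, and an accuracy $\varepsilon\in\left]0,1\right[$. Let $n=\max_kn_k$ and $a_{\min}=\min_{k,j}a_{k,j}$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{comp_i} If $(\Delta-1)\theta<1$, a randomized version of batch Greenkhorn computes, with probability at least $3/4$, the value $\OPT/\eta$ up to an additive error $\varepsilon$, and the potentials of some $\pi\in\Sc_1$ with $\KL(\pi^\star,\pi)\leq\varepsilon$. It uses a number of arithmetic operations, exponentials and logarithms that is polynomial in $m$, $n$, $1/\varepsilon$ and $\log(1/a_{\min})$.
\item\label{comp_ii} If $(\Delta-1)\theta>1$ and $\mathsf{NP}\neq\mathsf{RP}$, no randomized algorithm approximates $\OPT/\eta$ in this sense in time polynomial in $m$ and $1/\varepsilon$, even for uniform marginals on two points.
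\end{enumerate}
\end{theorem}

\begin{remark}
We can restate the thresholds in terms of the regularization. Suppose that the mixed differences $\Cs_{kl}(i,j)+\Cs_{kl}(i',j')-\Cs_{kl}(i,j')-\Cs_{kl}(i',j)$ are bounded by $W$, so that $\theta=\tanh(W/(4\eta))$. The critical values of $\eta$ are
\begin{equation*}
\frac{W}{4\artanh(1/d)}\quad\text{on graphs,}\qquad\frac{W}{4\artanh(1/\sqrt d)}\quad\text{on forests.}
\end{equation*}
For larger $\eta$, the worst-case halving times of the three algorithms agree up to constants, and all the marginals can be updated at once with a step independent of $m$. For smaller $\eta$, greedy control gains a power of $m$.
\end{remark}

\begin{remark}
We compare Theorem~\ref{thm:greedy} with the known explicit rates, for $\Cs\geq0$. In \cite{KSP2021} the contraction factors per iteration are
\begin{equation*}
1-\frac{e^{-20\norm{\Cs}_\infty/\eta}}{b_\tau-1}\quad\text{for }m=2,\qquad
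1-\frac{e^{-(12m-7)\norm{\Cs}_\infty/\eta}}{m-1}\quad\text{for full batches.}
\end{equation*}
We always have $\beta\leq2\norm{\Cs}_\infty/\eta$ and $\kappa\leq m-1$, hence $\gamma\geq e^{-\norm{\Cs}_\infty/\eta}/m$. This gives an explicit rate also for $m\geq3$ and partial batches, the case left open in \cite{KSP2021}. For $m=2$ we get $\gamma=1-\theta_{12}\geq e^{-\norm{\Cs}_\infty/\eta}$, and Proposition~\ref{prop:bottom} is an equality for the cost $\Cs_{ij}=\abs{i-j}$ on two points. Finally, if $\pi^0\in\Sc_1$ is proportional to $\xi\odot\otimes\as$, then
\begin{equation}\label{eq:init}
\KL(\pi^\star,\pi^0)\leq\KL(\otimes\as,\pi^0)\leq\osc(\Cs)/\eta.
\end{equation}
So, for bounded edge costs, bounded degree and fixed $\eta$, the error falls below $\varepsilon$ in $\bigO(\log(m/\varepsilon))$ cycles.
\end{remark}

\begin{remark}\label{rmk:orders}
The lower bounds in Theorem~\ref{thm:phase} do not depend on unusual starting points or orders. The classes are closed under adding one-body terms, so every starting point is the standard initialization $\xi\odot\otimes\as$ of an equivalent problem in the same class. Moreover, in our examples at least $1/14$ of all the $m!$ orders need order $\chi_m^2$ cycles (see Remark~\ref{rmk:fraction}). For forward-backward sweeps, Theorem~\ref{thm:top} shows that every choice of order has a transition at the same thresholds.
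\end{remark}

\begin{remark}
Concerning the cost of a cycle, for dense tensors it is shown in \cite{KSP2021} how to implement a greedy cycle at about the price of a sweep. For structured costs this may fail, because the greedy choice needs all the marginals. In that case one can split the indexes into $b_\tau$ fixed batches and pick one uniformly at random at each iteration, which requires a single marginal. The proof of Theorem~\ref{thm:greedy} shows that \eqref{eq:greedy} then holds in expectation.
\end{remark}

\section{Conclusions, limitations and open problems}

We have shown that, for RMOT with local interactions, batch Greenkhorn is controlled by the bottom of the correlation spectrum, which is bounded at every temperature. Parallel and cyclic Sinkhorn also depend on the top of the spectrum, and so they inherit the phase transitions of the Gibbs kernel. This tells exactly when, and by how much, greedy control is better in the worst case.

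Our constants are exponential in the local strength $\beta$, so the results concern fixed $\eta$ and growing $m$. We have not treated the critical case $(\Delta-1)\theta=1$ on general graphs. We also do not know whether a well-chosen one-directional order can avoid the slowdown above the thresholds. Other natural directions are continuous marginals, which the independence of our rates from $n_k$ and $\as_k$ makes plausible, and a nearly linear running time in Theorem~\ref{thm:complexity}\ref{comp_i}.

\newpage
\appendix
\noindent{\bf\LARGE Appendices}

\medskip
\noindent The proofs are arranged as follows.
\begin{itemize}
\item Appendix~\ref{app:birk} derives correlation bounds from Birkhoff's theorem.
\item Appendix~\ref{app:spec} proves Propositions~\ref{prop:entropy} and~\ref{prop:bottom}.
\item Appendix~\ref{app:conv} proves Theorems~\ref{thm:greedy} and~\ref{thm:top}.
\item Appendix~\ref{app:phase} proves Theorems~\ref{thm:phase} and~\ref{thm:complexity}.
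\end{itemize}

\section{Projective diameter and correlations}\label{app:birk}

The Hilbert distance between positive vectors is $d_H(x,y)=\osc\log(x/y)$.

\begin{fact}[Birkhoff \cite{Bir1957}]\label{fact:birk}
For every positive matrix $\Ks$ and all positive vectors $x,y$, we have $d_H(\Ks x,\Ks y)\leq\tanh(\frac14\diam\Ks)\,d_H(x,y)$.
\end{fact}

We will use the following standard consequences.

\begin{lemma}\label{lem:birk}
Suppose that the joint law $\Ks$ of $(Y,Z)$ is a positive matrix with $\diam\Ks\leq D$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{birk_i} Any two conditional laws of $Y$ given $Z$ have ratio in $[e^{-D},e^D]$ and total variation distance at most $\tanh(D/4)$. The same holds for any two mixtures of these laws.
\item\label{birk_ii} $\Var(\E[f(Y)\mid Z])\leq\tanh^2(D/4)\Var f(Y)$ for every $f$. In particular, the correlation of $f(Y)$ and $g(Z)$ is at most $\tanh(D/4)$.
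\end{enumerate}
\end{lemma}
\begin{proof}
The logarithm of the ratio of two conditional laws has oscillation at most $D$, and zero lies between its minimum and its maximum. This gives the bound on the ratio. Let $Pf=\E[f(Y)\mid Z]$. Apply Fact~\ref{fact:birk} to the transpose of $\Ks$ with $x=e^{sf}$ and $y=1$, divide by $s$ and let $s\downarrow0$. We obtain $\osc(Pf)\leq\tanh(D/4)\osc f$. For indicator functions this is the bound in total variation. Both bounds pass to mixtures by averaging.

The adjoint $P^*g=\E[g(Z)\mid Y]$ contracts oscillations by the same factor. A centered eigenvector of $P^*P$ has positive oscillation, so its eigenvalue is at most $\tanh^2(D/4)$. This proves \ref{birk_ii}.
\end{proof}

Rescaling rows and columns does not change the diameter. Hence, for every $\pi\in\Sc_1$, the law of $(X_k,X_{-k})$ has diameter at most $\beta$, and the law of $(X_k,X_l)$ given all the other coordinates has diameter at most $\omega_{kl}$.

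In the next lemma $\theta=\tanh(\omega/4)$. A \emph{Gibbs law} on a graph $G$ is a law proportional to $\prod_k\phi_k(j_k)\prod_{\{k,l\}}\xi_{kl}(j_k,j_l)$, where the products run over the vertices and the edges of $G$, all factors are positive, and $\diam\xi_{kl}\leq\omega$. The proof uses the telescoping argument of Weitz \cite{Wei2006}, in the multi-state form of \cite{NT2007}. The same measure of edge strength appears in the analysis of belief propagation \cite{MK2007}.

\begin{lemma}\label{lem:saw}
Under any Gibbs law on $G$, and for $k\neq l$, the law of $(X_k,X_l)$ has diameter at most
\begin{equation*}
D_G(k,l):=\omega\sum_w\theta^{\abs w-1},
\end{equation*}
where $w$ runs over the self-avoiding paths from $k$ to $l$ and $\abs w$ is the number of edges of $w$. If all degrees are at most $\Delta$ and $(\Delta-1)\theta<1$, then
\begin{equation}\label{eq:rowsum}
\sum_{l\neq k}\tanh\frac{D_G(k,l)}4\leq K_0:=\frac{\Delta\omega}{4(1-(\Delta-1)\theta)}.
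\end{equation}
\end{lemma}
\begin{proof}
We use induction on the number of vertices. Fix $i,i'\in[n_k]$ and let $u_1,\dots,u_r$ be the neighbors of $k$. For $0\leq p\leq r$, consider the graph $G-k$ and multiply the factor $\phi_{u_q}$ by $\xi_{ku_q}(i,\cdot)$ if $q\leq p$, and by $\xi_{ku_q}(i',\cdot)$ if $q>p$. Let $W_p(j)$ be the resulting total weight of the configurations of $G-k$ whose $l$-th coordinate is $j$. Then
\begin{equation}\label{eq:tele}
\frac{\PP(X_k=i,X_l=j)}{\PP(X_k=i',X_l=j)}=\frac{\phi_k(i)}{\phi_k(i')}\prod_{p=1}^r\frac{W_p(j)}{W_{p-1}(j)}.
\end{equation}
We have to bound the oscillation in $j$ of the logarithm of \eqref{eq:tele}.

If $u_p=l$, the $p$-th factor equals $\xi_{kl}(i,j)/\xi_{kl}(i',j)$ and contributes at most $\omega$. Otherwise, consider the Gibbs law on $G-k$ with the multipliers for $q\neq p$ only, which are the same in $W_p$ and $W_{p-1}$. Let $\mu^j$ be the law of $X_{u_p}$ given $X_l=j$ under it. The $p$-th factor equals $(\xi_{ku_p}\mu^j)_i/(\xi_{ku_p}\mu^j)_{i'}$. By Fact~\ref{fact:birk} and the induction hypothesis, it contributes at most
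\begin{equation*}
\theta\max_{j,j'}d_H(\mu^j,\mu^{j'})\leq\theta D_{G-k}(u_p,l).
\end{equation*}
These contributions add up to $D_G(k,l)$. When $G$ has two vertices the second case does not occur, which starts the induction. Finally, at most $\Delta(\Delta-1)^{q-1}$ self-avoiding paths of length $q$ start at $k$, and $\tanh x\leq x$ for $x\geq0$. This gives \eqref{eq:rowsum}.
\end{proof}

\section{The correlation spectrum of the scalings}\label{app:spec}

\begin{proof}[Proof of Proposition~\ref{prop:bottom}]
The argument is of Cram\'er--Rao type. Let $\pi\in\Sc_1$ and $F=\sum_kf_k(X_k)$, and set
\begin{equation*}
Z_k=f_k(X_k)-\E[f_k(X_k)\mid X_{-k}],\qquad s_k=(\E Z_k^2)^{1/2}.
\end{equation*}
Since $Z_k$ is orthogonal to every function of $X_{-k}$, we have $\Cov(F,Z_k)=s_k^2$. Lemma~\ref{lem:birk}\ref{birk_ii}, applied to $(X_k,X_{-k})$, gives
\begin{equation}\label{eq:sk}
s_k^2\geq\big(1-\tanh^2(\beta/4)\big)\Var f_k=\frac{\Var f_k}{\cosh^2(\beta/4)}.
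\end{equation}
We claim that
\begin{equation}\label{eq:cross}
\abs{\E Z_kZ_l}\leq\theta_{kl}s_ks_l\qquad(k\neq l).
\end{equation}
Condition on all the coordinates other than $k$ and $l$, and work in the $L^2$ space of the conditional law. Let $P$ be the conditional expectation given $X_l$, seen as a map from centered functions of $X_k$ to centered functions of $X_l$. By Lemma~\ref{lem:birk}\ref{birk_ii}, $\norm P\leq\theta_{kl}$. If $f$ and $g$ are the centered versions of $f_k$ and $f_l$, then $Z_k=f-Pf$ and $Z_l=g-P^*g$, so that
\begin{equation*}
\norm{Z_k}=\norm{(I-P^*P)^{1/2}f},\qquad\norm{Z_l}=\norm{(I-PP^*)^{1/2}g}.
\end{equation*}
Since $Z_k$ is orthogonal to $g$, and $P(I-P^*P)^{1/2}=(I-PP^*)^{1/2}P$,
\begin{equation*}
\scalarp{Z_k,Z_l}=-\scalarp{(I-P^*P)f,P^*g}=-\scalarp{P(I-P^*P)^{1/2}f,(I-PP^*)^{1/2}g}.
\end{equation*}
Hence $\abs{\scalarp{Z_k,Z_l}}\leq\theta_{kl}\norm{Z_k}\norm{Z_l}$. Averaging over the conditioning and using the Cauchy--Schwarz inequality, we get \eqref{eq:cross}.

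From \eqref{eq:cross} and $2s_ks_l\leq s_k^2+s_l^2$ it follows that $\Var(\sum_kZ_k)\leq(1+\kappa)\sum_ks_k^2$. Therefore
\begin{equation*}
\Big(\sum_ks_k^2\Big)^2=\Cov\Big(F,\sum_kZ_k\Big)^2\leq(1+\kappa)\Var(F)\sum_ks_k^2,
\end{equation*}
and \eqref{eq:sk} yields $\Var F\geq\gamma\sum_k\Var f_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
We interpolate the marginals linearly. Let $\delta_k=\M_k(\pi')-\M_k(\pi)$ and $\rs_k^s=\M_k(\pi)+s\delta_k$ for $s\in[0,1]$. Let $\pi^s$ be the element of $\Sc_1$ with marginals $\rs^s$, so that $\pi^0=\pi$ and $\pi^1=\pi'$. We can write in a unique way
\begin{equation*}
\pi^s=\pi\odot\exp\big(\oplus\vs^s-\Phi(\vs^s)\big),\qquad\Phi(\vs)=\log\E_\pi\exp(\oplus\vs),
\end{equation*}
where each $\vs_k^s$ has zero sum. On this space of potentials the Hessian of $\Phi$ at $\vs^s$ is the form $f\mapsto\Var_{\pi^s}(\oplus f)$, which is positive definite because $\pi^s>0$. So $s\mapsto\vs^s$ is smooth by the inverse function theorem. Differentiating $\scalarp{\rs^s,f}=\E_{\pi^s}[\oplus f]$, we find
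\begin{equation}\label{eq:vdot}
\scalarp{\delta,f}=\Cov_{\pi^s}(\oplus\dot\vs^s,\oplus f)\quad\text{for every }f=(f_1,\dots,f_m).
\end{equation}

Let $\varphi(s)=\KL(\pi^s,\pi)=\scalarp{\rs^s,\vs^s}-\Phi(\vs^s)$ and $\psi(s)=\sum_k\KL(\rs_k^s,\rs_k^0)$. Then $\varphi'(s)=\scalarp{\delta,\vs^s}$. Using \eqref{eq:vdot} and the fact that each $\delta_k$ has zero sum, we obtain
\begin{align*}
\varphi''(s)&=\scalarp{\delta,\dot\vs^s}=\max_f\big\{2\scalarp{\delta,f}-\Var_{\pi^s}(\oplus f)\big\},\\
\psi''(s)&=\sum_{k,j}\frac{\delta_{k,j}^2}{r^s_{k,j}}=\max_f\Big\{2\scalarp{\delta,f}-\sum_k\Var_{\pi^s}(f_k)\Big\}.
\end{align*}
By the definition of $\lambda_\pm$, this implies $\lambda_-\varphi''\leq\psi''\leq\lambda_+\varphi''$. Both functions vanish at $0$ together with their first derivatives. Integrating twice gives \eqref{eq:entropy}.

Replacing $\pi$ by $z\pi$, with $z>0$, adds the same number $z-1-\log z\geq0$ to $\KL(\pi',\pi)$ and to each of the $m$ marginal divergences. Since $\lambda_-\leq1$, the left inequality is preserved.
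\end{proof}

\section{Convergence of the three algorithms}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Split each $[n_k]$ into $\lceil n_k/\tau_k\rceil$ sets of size at most $\tau_k$. At $\pi^t$, the decrements \eqref{eq:pyth} of these $b_\tau$ batches add up to $\sum_k\KL(\as_k,\M_k(\pi^t))$. By Proposition~\ref{prop:entropy}, this sum is at least $\lambda_-\KL(\pi^\star,\pi^t)$. The greedy batch does at least as well as their average, which gives the first inequality in \eqref{eq:greedy}. The second follows from Proposition~\ref{prop:bottom}. After $T$ cycles the error has been multiplied by at most $e^{-\gamma T}$, so $\Tg\leq1+1/\gamma$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:top}]
\ref{top_i}: Take $s=1/\lambda_+$. Let $\pi\in\Sc_1$ and $\us_k=\log(\as_k/\M_k(\pi))$, and let $\pi^+=Z^{-1}\pi\odot\exp(s\oplus\us)$ be the next iterate. Then
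\begin{equation*}
\KL(\pi^\star,\pi^+)=\KL(\pi^\star,\pi)-s\sum_k\KL(\as_k,\M_k(\pi))+\log Z.
\end{equation*}
We have $\scalarp{\us_k,\M_k(\pi^+)}=\KL(\M_k(\pi^+),\M_k(\pi))-\KL(\M_k(\pi^+),\as_k)$. So the right half of \eqref{eq:entropy} gives
\begin{equation*}
\log Z=s\sum_k\scalarp{\us_k,\M_k(\pi^+)}-\KL(\pi^+,\pi)\leq(s\lambda_+-1)\KL(\pi^+,\pi)=0.
\end{equation*}
By the left half, $\KL(\pi^\star,\pi^+)\leq(1-\lambda_-/\lambda_+)\KL(\pi^\star,\pi)$, and the bound follows.

\ref{top_ii}: The first sweep does not increase the error. From its end on, every iterate $\pi$ satisfies
\begin{equation}\label{eq:ratio}
e^{-\beta}\leq\M_k(\pi)/\as_k\leq e^\beta\quad\text{for every }k\in[m].
\end{equation}
Indeed, the conditional laws of $X_k$ given $X_{-k}$ have not changed since the last projection onto the $k$-th marginal. So both $\as_k$ and $\M_k(\pi)$ are mixtures of them, and Lemma~\ref{lem:birk}\ref{birk_i} applies.

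Consider a later sweep. Number the marginals in the order in which it visits them, call its iterates $\pi^0,\dots,\pi^m$, and put $\rs_k^l=\M_k(\pi^l)$, so that $\rs_k^k=\as_k$. By \eqref{eq:pyth}, the sweep decreases the error by $\sum_lg_l$, where $g_l=\KL(\as_l,\rs_l^{l-1})$. On $\R^{n_k}$ we use the norm $\norm p_k=(\sum_jp_j^2/a_{k,j})^{1/2}$, which is dual to that of $L^2(\as_k)$. Since $h-1-\log h=\int_1^h(x-1)x^{-1}dx$, \eqref{eq:ratio} implies
\begin{equation}\label{eq:equiv}
\tfrac12e^{-\beta}\norm{\as_k-\rs_k^l}_k^2\leq\KL(\as_k,\rs_k^l)\leq\tfrac12e^\beta\norm{\as_k-\rs_k^l}_k^2.
\end{equation}
We will prove that
\begin{equation}\label{eq:claim}
\sum_k\norm{\rs_k^k-\rs_k^0}_k^2\leq2e^{3\beta}\Lambda^2\sum_lg_l
\end{equation}
both for $\Lambda=\Gamma$ and for $\Lambda=\lambda_+\log_2(2m)$. Together with \eqref{eq:entropy} and \eqref{eq:equiv}, this gives $\lambda_-\KL(\pi^\star,\pi^0)\leq e^{4\beta}\Lambda^2\sum_lg_l$. So each sweep after the first multiplies the error by at most $1-\lambda_-e^{-4\beta}\Lambda^{-2}$, and the statement follows.

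\emph{The case $\Lambda=\Gamma$.} The density of $\pi^l$ with respect to $\pi^{l-1}$ is $1+w(X_l)$, where $w=\as_l/\rs_l^{l-1}-1$. Under $\pi^{l-1}$ the function $w$ is centered and, by \eqref{eq:ratio} and \eqref{eq:equiv}, its variance is at most $2e^{2\beta}g_l$. Hence, for every $f\in\R^{n_k}$,
\begin{equation*}
\scalarp{f,\rs_k^l-\rs_k^{l-1}}=\Cov_{\pi^{l-1}}\big(f(X_k),w(X_l)\big)\leq\rho_{kl}\,e^{\beta/2}\norm f_{L^2(\as_k)}\,(2e^{2\beta}g_l)^{1/2}.
\end{equation*}
Thus $\norm{\rs_k^k-\rs_k^0}_k\leq(2e^{3\beta})^{1/2}\sum_l\rho_{kl}\sqrt{g_l}$, which gives \eqref{eq:claim}.

\emph{The case $\Lambda=\lambda_+\log_2(2m)$.} We use the Rademacher--Menshov dyadic decomposition. Let $\us_l=\log(\as_l/\rs_l^{l-1})$. Since $e^y-1-y\geq e^{-\beta}y^2/2$ for $y\geq-\beta$, we have $\norm{\us_l}_{L^2(\as_l)}^2\leq2e^\beta g_l$. For $I=\{p+1,\dots,q\}\subset[m]$, let $V_I=(\sum_k\norm{\rs_k^q-\rs_k^p}_k^2)^{1/2}$. We use the inequality $(x-y)\log(x/y)\geq(x-y)^2/\max\{x,y\}$, and then the right half of \eqref{eq:entropy} for both $(\pi^p,\pi^q)$ and $(\pi^q,\pi^p)$. This yields
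\begin{align*}
e^{-\beta}V_I^2&\leq\sum_k\scalarp{\rs_k^q-\rs_k^p,\log(\rs_k^q/\rs_k^p)}\leq\lambda_+\scalarp{\pi^q-\pi^p,\log(\pi^q/\pi^p)}\\
&=\lambda_+\sum_{l\in I}\scalarp{\rs_l^q-\rs_l^p,\us_l}\leq\lambda_+V_I\Big(2e^\beta\sum_{l\in I}g_l\Big)^{1/2}.
\end{align*}
So $V_I^2\leq2e^{3\beta}\lambda_+^2\sum_{l\in I}g_l$. Each set $[k]$ is a disjoint union of at most $\log_2(2m)$ dyadic intervals contained in $[m]$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:claim} is therefore at most $\log_2(2m)\sum_IV_I^2$, with the sum over all such intervals. Each index lies in at most $\log_2(2m)$ of them, and \eqref{eq:claim} follows.
\end{proof}

For the lower bounds we linearize the algorithms. Fix $\pi\in\Sc_1$ and take its marginals as $\as$, so that $\pi^\star=\pi$. Let $\Hc$ be the orthogonal direct sum over $k$ of the spaces of centered functions in $L^2(\as_k)$, and let $Q_k$ be the projection onto the $k$-th summand. For the rest of this appendix, $\scalarp{\cdot,\cdot}$ and $\norm\cdot$ refer to $\Hc$. Define $A\colon\Hc\to\Hc$ by
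\begin{equation*}
(Af)_k=\E_\pi[\oplus f\mid X_k],\qquad\text{so that}\qquad\scalarp{f,g}_A:=\scalarp{Af,g}=\Cov_\pi(\oplus f,\oplus g).
\end{equation*}
The operator $A$ is self-adjoint, its extreme eigenvalues are $\lambda_\pm(\pi)$, and $Q_kAQ_k=Q_k$. We parameterize $\Sc_1$ by $f\in\Hc$, letting $\pi_f$ be proportional to $\pi\odot\exp(\oplus f)$. As $f\to0$,
\begin{equation}\label{eq:taylor}
\KL(\pi,\pi_f)=\tfrac12\norm f_A^2+\bigO(\norm f^3),\qquad\log\big(\M_k(\pi_f)/\as_k\big)=(Af)_k+\bigO(\norm f^2).
\end{equation}
In these coordinates a parallel iteration and the projection onto the $k$-th marginal are smooth maps that fix $0$. By \eqref{eq:taylor}, their derivatives at $0$ are $I-sA$ and $I-Q_kA$. If a cycle has derivative $G$ and $T$ cycles always halve the error, then, starting from $\epsilon f$ and letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:necessary}
\norm{G^T}_A^2\leq\tfrac12.
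\end{equation}

The operator $I-Q_kA$ is an orthogonal projection for $\scalarp{\cdot,\cdot}_A$, and it decreases $\norm f_A^2$ by $\norm{Q_kAf}^2$. Given an order $\prec$, let $N=\sum_{l\prec k}Q_kAQ_l$, so that $A=I+N+N^*$. The increment $w$ produced by a linearized sweep started at $f$ satisfies $w=-Af-Nw$. Hence the derivative of a sweep is
\begin{equation}\label{eq:GS}
G=I-(I+N)^{-1}A,\qquad\text{and}\qquad\norm f_A^2-\norm{Gf}_A^2=\norm{(I+N)^{-1}Af}^2.
\end{equation}

We now pass to the complexification of $\Hc$, with scalar products linear in the first argument. This does not change the norms of real operators. Set
\begin{equation*}
S=N-N^*,\qquad\sigma=\max_{z\neq0}\frac{\abs{\scalarp{Sz,z}}}{\scalarp{Az,z}}.
\end{equation*}
The next two lemmas show that a large skew part makes the sweep slow, and that a large eigenvalue of $A$ produces a large skew part.

\begin{lemma}\label{lem:quasi}
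If $\norm{G^T}_A^2\leq1/2$, then $T\geq\lambda_-(1+\sigma^2)/7$.
\end{lemma}
\begin{proof}
Let $B=A^{-1}(I+S)$. Since $2(I+N)=A+I+S$, we have $G=I-2(B+I)^{-1}$. The operator $A^{-1}S$ is real, skew-adjoint for $\scalarp{\cdot,\cdot}_A$, and of norm $\sigma$. So there is $z$ with $\norm z_A=1$ and $A^{-1}Sz=\ii\sigma z$, that is, $Bz=\ii\sigma z+A^{-1}z$. Put
\begin{equation*}
x=(B+I)z,\qquad\mu=\frac{\ii\sigma-1}{\ii\sigma+1}.
\end{equation*}
Then $\norm x_A\geq\abs{\scalarp{x,z}_A}=\abs{1+\norm z^2+\ii\sigma}\geq(1+\sigma^2)^{1/2}$, and
\begin{equation*}
Gx-\mu x=(B-I)z-\mu(B+I)z=(1-\mu)A^{-1}z.
\end{equation*}
Since $\abs{1-\mu}=2(1+\sigma^2)^{-1/2}$ and $\norm{A^{-1}z}_A\leq1/\lambda_-$, we get
\begin{equation*}
\norm{Gx-\mu x}_A\leq\frac2{\lambda_-(1+\sigma^2)}\norm x_A.
\end{equation*}
Now $\abs\mu=1$ and $\norm G_A\leq1$, so $\norm{G^Tx-\mu^Tx}_A\leq T\norm{Gx-\mu x}_A$. It follows that
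\begin{equation*}
2^{-1/2}\geq1-\frac{2T}{\lambda_-(1+\sigma^2)},
\end{equation*}
and we conclude because $(1-2^{-1/2})/2>1/7$.
\end{proof}

\begin{lemma}\label{lem:order}
There is an order for which $\sigma\geq(\lambda_+(\pi)-1)/4$.
\end{lemma}
\begin{proof}
Let $\lambda=\lambda_+(\pi)$ and let $y$ be a real eigenvector of $A$ for $\lambda$ with $\norm y=1$. Set $c_{kl}=\Cov_\pi(y_k,y_l)$, so that $2\sum_{k<l}c_{kl}=\lambda-1$. Let $q_1,\dots,q_m$ be independent and uniform in $\{0,1,2,3\}$. Order the marginals by increasing $q_k$, breaking ties uniformly at random, and define $z$ by $z_k=\ii^{-q_k}y_k$. Then
\begin{equation*}
\E\scalarp{Az,z}=1,\qquad\Imag\scalarp{Sz,z}=2\Imag\scalarp{Nz,z}=2\sum_{k<l}c_{kl}\Imag\big(\ii^{\abs{q_k-q_l}}\big).
\end{equation*}
The difference $\abs{q_k-q_l}$ equals $1$ with probability $6/16$ and $3$ with probability $2/16$. Hence $\E\Imag\scalarp{Sz,z}=(\lambda-1)/4$. So for some outcome we have $\Imag\scalarp{Sz,z}\geq\frac14(\lambda-1)\scalarp{Az,z}$.
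\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:top}]
\ref{top_i}: Suppose that the step $s$ has halving time $T$. By \eqref{eq:necessary}, $(1-s\lambda_\pm(\pi))^{2T}\leq1/2$ for every $\pi\in\Sc_1$. The inequality for $\lambda_+(\pi)$ implies $s\leq2/\lambda_+$. Since $s\lambda_-(\pi)\leq1$, the other one and Bernoulli's inequality imply $4Ts\lambda_-(\pi)\geq1$. Taking the infimum over $\pi$, we get $T\geq\lambda_+/(8\lambda_-)$.

\ref{top_ii}: For the order of Lemma~\ref{lem:order}, $\lambda_+(\pi)^2\leq(1+4\sigma)^2\leq17(1+\sigma^2)$. By \eqref{eq:necessary} and Lemma~\ref{lem:quasi},
\begin{equation}\label{eq:lowerpi}
\Tc\geq\lambda_-\lambda_+(\pi)^2/119.
\end{equation}
It remains to take the supremum over $\pi\in\Sc_1$.

\ref{top_iii}: Let $\lambda$ and $y$ be as in the proof of Lemma~\ref{lem:order}, and let $f=A^{-1}(I+N)y$. Then $\scalarp{f,y}_A=\scalarp{(I+N)y,y}=(1+\lambda)/2$ and $\norm y_A^2=\lambda$, so $\norm f_A^2\geq(1+\lambda)^2/(4\lambda)$. By \eqref{eq:GS}, $\norm f_A^2-\norm{Gf}_A^2=1$. Hence $\norm G_A\geq(\lambda-1)/(\lambda+1)$.

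The backward sweep applies the same orthogonal projections in reverse order, so its derivative is the adjoint $G^\dagger$ of $G$ for $\scalarp{\cdot,\cdot}_A$. Since $G^\dagger G$ is self-adjoint, \eqref{eq:necessary} becomes
\begin{equation*}
\frac12\geq\norm G_A^{4T}\geq1-\frac{8T}{\lambda+1}.
\end{equation*}
Thus $T\geq\lambda_+(\pi)/16$ for every $\pi\in\Sc_1$.
\end{proof}

\begin{remark}\label{rmk:fraction}
The order drawn in Lemma~\ref{lem:order} is uniformly distributed. Suppose that all $c_{kl}$ are nonnegative. By the Perron--Frobenius theorem, $y$ can be chosen in this way in the ferromagnetic examples below. Then $\Imag\scalarp{Sz,z}\leq\lambda-1$, so $\Imag\scalarp{Sz,z}\geq(\lambda-1)/8$ with probability at least $1/7$. By Markov's inequality, $\scalarp{Az,z}>14$ with probability at most $1/14$. So at least $1/14$ of all orders have $\sigma\geq(\lambda-1)/112$, and Lemma~\ref{lem:quasi} applies to each of them.
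\end{remark}

\section{Location of the thresholds}\label{app:phase}

Let $J=\artanh\theta$ and identify $[2]$ with $\{-1,1\}$. The \emph{ferromagnetic} and the \emph{antiferromagnetic Ising cost} on a graph have no one-body terms, and edge costs $\Cs_{kl}(x,x')=-\eta Jxx'$ and $\Cs_{kl}(x,x')=\eta Jxx'$, respectively. On every edge $\omega_{kl}=4J$ and $\theta_{kl}=\theta$. By the symmetry $x\mapsto-x$, the \emph{Ising law} $\xi/\norm\xi_1$ has uniform marginals. For this law, $\lambda_+(\pi)$ is the largest eigenvalue of the matrix $(\E X_kX_l)_{k,l}$. We need the following published results.

\begin{fact}\label{fact:ising}
Let $\Delta\geq3$ and $\theta\in\left]0,1\right[$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{ising_i} Under the ferromagnetic Ising law on a finite graph, $\E X_kX_l$ is at least the probability that $k$ and $l$ are connected when each edge is kept independently with probability $\theta$ \cite[Theorems~1.16 and~3.21]{Gri2006}.
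\item\label{ising_ii} If $(\Delta-1)\theta>1$, there is $c>0$ with the following property. When each edge of a random $\Delta$-regular graph on $m$ vertices is kept independently with probability $\theta$, some component has at least $cm$ vertices with probability tending to one as $m\to\infty$, $m$ even \cite{Goe2001}.
\item\label{ising_iii} If $(\Delta-1)\theta>1$ and $\mathsf{NP}\neq\mathsf{RP}$, there is no fully polynomial randomized approximation scheme for the partition function $\norm\xi_1$ of the antiferromagnetic Ising model on $\Delta$-regular graphs \cite{SS2014}.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
By \eqref{eq:classbounds} and Proposition~\ref{prop:bottom}, $\beta$ and $1/\lambda_-$ are bounded in terms of $\Delta$ and $\theta$. So $\sup\Tg\asymp1$ by Theorem~\ref{thm:greedy}. In view of \eqref{eq:order} and of Theorem~\ref{thm:top} and its proof, two things remain to be shown in each case. The first is that $\Gamma=\bigO(\chi_m)$ on the whole class. The second is that the class contains an Ising law $\pi$ with $\lambda_+(\pi)$ at least a constant times $\chi_m$. Since $\lambda_+(\pi)\geq1$, the second is trivial when $\chi_m=1$ or $m$ is bounded.

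\emph{Graphs with $d\theta<1$.} Every $\pi\in\Sc_1$ is a Gibbs law. By Lemmas~\ref{lem:birk}\ref{birk_ii} and~\ref{lem:saw}, the symmetric matrix $(\rho_{kl})$ has row sums at most $1+K_0$. So $\Gamma\leq1+K_0$.

\emph{Graphs with $d\theta>1$.} We always have $\Gamma\leq m$. By Fact~\ref{fact:ising}\ref{ising_ii}, for large even $m$ there is a $\Delta$-regular graph on which the kept edges form a component of size at least $cm$ with probability at least $1/2$. For the ferromagnetic Ising law on this graph, Fact~\ref{fact:ising}\ref{ising_i} gives
\begin{equation*}
\lambda_+(\pi)\geq\frac1m\sum_{k,l}\E X_kX_l\geq\frac{c^2m}2.
\end{equation*}
For odd $m$ we add an isolated vertex.

\emph{Forests, upper bound.} Let $\pi\in\Sc_1$. Different components are independent. The coordinates along a path form a Markov chain, and the law of two adjacent coordinates is a scaling of their edge kernel. Applying Lemma~\ref{lem:birk}\ref{birk_ii} along the path, we get $\rho_{kl}\leq\theta^{\dist(k,l)}$, with the convention $\theta^\infty=0$.

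Root each component at a vertex of degree at most $d$, so that every vertex has at most $d$ children. Define matrices $U$ and $M$ by
\begin{equation*}
(Uy)_k=\sum_{l\text{ child of }k}y_l,\qquad M=\sum_{p\geq0}\theta^pU^p.
\end{equation*}
The entry $(M^*M)_{kl}$ is the sum of $\theta^{\dist(u,k)+\dist(u,l)}$ over the common ancestors $u$ of $k$ and $l$, where a vertex counts as its own ancestor. Therefore
\begin{equation}\label{eq:MM}
\theta^{\dist(k,l)}\leq(M^*M)_{kl}\leq\frac{\theta^{\dist(k,l)}}{1-\theta^2},
\end{equation}
and $\Gamma\leq\norm M^2$. The rows of the zero-one matrix $U^p$ have disjoint supports of size at most $\min\{d^p,m\}$, so $\norm{U^p}\leq\min\{d^p,m\}^{1/2}$. Let $h$ be the largest height of a complete $d$-ary tree with at most $m$ vertices, so that $d^h\leq m\leq d^{h+2}$. Then
\begin{equation*}
\Gamma^{1/2}\leq\sum_{p=0}^{h+1}(\theta\sqrt d)^p+\frac{(\theta\sqrt d)^{h+2}}{1-\theta}.
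\end{equation*}
Since $h+2\asymp\log m$ and $(d\theta^2)^h\asymp m^\alpha$, this gives $\Gamma=\bigO(\chi_m)$ in the three regimes.

\emph{Forests, lower bound.} Take the ferromagnetic Ising law on the complete $d$-ary tree of height $h$, with isolated vertices added to reach $m$. Under it the products $X_kX_l$ over the edges are independent with mean $\theta$, so $\E X_kX_l=\theta^{\dist(k,l)}$ for all $k,l$. By \eqref{eq:MM}, $\lambda_+(\pi)\geq(1-\theta^2)\norm M^2$.

Let $e_p$ be the indicator of the $p$-th level of the tree, normalized in the Euclidean norm. Then $Ue_p=\sqrt d\,e_{p-1}$ for $1\leq p\leq h$, and $Ue_0=0$. So $\scalarp{Me_q,e_p}$ equals $(\theta\sqrt d)^{q-p}$ if $p\leq q$, and vanishes otherwise. If $d\theta^2>1$, we use $\norm M\geq\scalarp{Me_h,e_0}=(\theta\sqrt d)^h$. If $d\theta^2=1$, the unit vector $y=(h+1)^{-1/2}\sum_pe_p$ gives $\norm M\geq\scalarp{My,y}=(h+2)/2$. In both cases $\lambda_+(\pi)$ is at least a constant times $\chi_m$.
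\end{proof}

For the last theorem we need a sampler. Recall that a step of the Gibbs sampler redraws a uniformly chosen coordinate from its conditional law given the others.

\begin{fact}[Feng, Guo, Yin and Zhang \cite{FGYZ2022}]\label{fact:mixing}
Let $\mu$ be a positive law on a product of $m$ finite sets, and let $K\geq0$ and $0\leq\zeta<1$. Condition on the values of some coordinates, leaving $r\geq2$ of them free. For free $k\neq l$, let $\Psi_{lk}$ be the largest total variation distance between the laws of $X_k$ given two values of $X_l$, and let $\Psi_{kk}=0$. Suppose that, for every such conditioning, the spectral radius of $\Psi$ is at most $\min\{K,\zeta(r-1)\}$. Then, from any initial state, the Gibbs sampler is within total variation distance $\epsilon$ of $\mu$ after $\bigO\big(m^{1+2K}\log(1/(\epsilon\min\mu))\big)$ steps, with a constant that depends only on $K$ and $\zeta$.
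\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\ref{comp_i}: Constants may depend on $\Delta$ and $\theta$. We let $\beta$, $\kappa$ and $\gamma$ take the values given by equality in \eqref{eq:classbounds}. Drop the one-body terms of the cost and replace $\Cs_{kl}(i,j)$ by $\Cs_{kl}(i,j)-\Cs_{kl}(i,1)-\Cs_{kl}(1,j)+\Cs_{kl}(1,1)$. This leaves $\Sc$ and $\pi^\star$ unchanged, and shifts $\OPT$ by an explicit affine function of $\as$. Now $\abs{\Cs_{kl}}\leq\eta\omega$, and so $\osc(\Cs)/\eta\leq m\beta$. Write
\begin{equation*}
\pi_\vs=Z_\vs^{-1}\,\xi\odot\exp(\oplus\vs)\odot\otimes\as\in\Sc_1,
\end{equation*}
and call $\vs$ \emph{admissible} if $\osc\vs_k\leq2\beta+1$ for every $k$.

\emph{Estimating marginals.} Let $\vs$ be admissible. Let $\mu$ be $\pi_\vs$, or $\pi_\vs$ conditioned on the values of some coordinates. Then $\log(1/\min\mu)=\bigO(m\log(1/a_{\min}))$. Every further conditioning of $\mu$ is a Gibbs law on an induced subgraph. So, by Lemmas~\ref{lem:birk}\ref{birk_i} and~\ref{lem:saw}, the matrices $\Psi$ have row sums at most $K_0$ and entries at most $\tanh(\beta/4)$. Fact~\ref{fact:mixing} shows that $\mu$ can be sampled in polynomial time, with exponentially small error in total variation.

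The probability $\mu(X_k=i)$ is the mean of $\mu(X_k=i\mid X_{-k})$. This quantity is explicit and, by Lemma~\ref{lem:birk}\ref{birk_i}, it lies between $0$ and $e^\beta$ times its mean. By Hoeffding's inequality, for $\delta\in\left]0,1/2\right]$, an average over $\bigO(\delta^{-2}\log(2/p))$ samples estimates $\mu(X_k=i)$ within a factor $e^{\pm\delta}$ with probability at least $1-p$. We take $\delta=\gamma\varepsilon/(10m)$. We will use polynomially many estimates, each with fresh samples, so we can choose $p$ such that all of them are accurate with probability at least $3/4$. Assume that this is the case.

\emph{The iteration.} Start from $\vs=0$. At each iteration, compute estimates $\hat\rs_k$ of $\M_k(\pi_\vs)$, choose $k$ maximizing $\scalarp{\as_k,\log(\as_k/\hat\rs_k)}$, and add $\log(\as_k/\hat\rs_k)$ to $\vs_k$. With exact marginals, the new $\exp(-\vs_k)$ would be a positive combination of the vectors $\xi(\cdot,j_{-k})$, whose logarithms have oscillation at most $2\beta$. The estimation error adds at most $2\delta\leq1$ to the oscillation, so $\vs$ stays admissible.

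Each score is within $\delta$ of $\KL(\as_k,\M_k(\pi_\vs))$. So the decrement \eqref{eq:pyth} of the chosen marginal is within $2\delta$ of the largest one. Moreover, the new $\pi_\vs$ is within a factor $e^{\pm2\delta}$ of the exact projection. As in the proof of Theorem~\ref{thm:greedy}, the errors $\mathcal E_t=\KL(\pi^\star,\pi_{\vs^t})$ satisfy
\begin{equation*}
\mathcal E_{t+1}\leq(1-\gamma/m)\mathcal E_t+4\delta,
\end{equation*}
and $\mathcal E_0\leq m\beta$ by \eqref{eq:init}. After $\bigO(m\log(m/\varepsilon))$ iterations we have $\mathcal E_t\leq\varepsilon/2+4m\delta/\gamma=9\varepsilon/10$.

\emph{The value.} Expanding $\KL(\pi^\star,\pi_\vs)$ gives
\begin{equation*}
\OPT/\eta=\KL(\pi^\star,\pi_\vs)+\sum_k\scalarp{\as_k,\vs_k+\log\as_k}-\log Z_\vs-1.
\end{equation*}
Fix $j\in\Jc$. The product $Z_\vs(\pi_\vs)_j$ is explicit, and $(\pi_\vs)_j$ is the product of the $m$ probabilities $\pi_\vs(X_k=j_k\mid X_l=j_l\text{ for }l<k)$. Estimating these gives $\log Z_\vs$ up to $m\delta\leq\varepsilon/10$. Dropping the KL term, we obtain $\OPT/\eta$ up to $\varepsilon$.

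\ref{comp_ii}: Take the antiferromagnetic Ising cost on a $\Delta$-regular graph, with uniform marginals. Then $\pi^\star=\xi/\norm\xi_1$ and $\OPT/\eta=-\log\norm\xi_1-1$. An additive error $\varepsilon$ in this value gives $\norm\xi_1$ within a factor $e^{\pm\varepsilon}$. The statement follows from Fact~\ref{fact:ising}\ref{ising_iii}.
\end{proof}

\end{document}
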